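# Minimum-Energy Module and Multivoltage Assignment: Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

Given a scheduled data flow graph, min-cost flow can maximize the number of low-Vdd operations and then minimize switching activity. Dynamic energy, however, is the *product* of activity and squared voltage. We ask whether this product can be minimized, and we answer the question for every fixed library with at least two voltage levels. When start times are fixed, it is NP-complete to decide whether the low voltages can save any energy at all, even if activities are Hamming distances between operands. With $k$ functional units, the Exponential Time Hypothesis rules out running time with exponent $o(k/\log k)$, while exponent $k+O(1)$ suffices. For arbitrary activity tables, the best polynomial-time approximation ratio is exactly $\rho=(\mathrm{VddH}/\mathrm{VddL})^2$ unless P = NP, and it is attained by never using a low voltage. When all activities lie within a factor $\kappa$ of one another, we achieve ratio $(1+\kappa\rho)/(\kappa+\rho)$. Finally, when finish times are fixed instead of start times, the minimum energy can be found in cubic time.

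Categories and Subject Descriptors: B.5.2 [**Register-Transfer-Level Implementation**]: Design Aids—*Optimization*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Design, Theory

Additional Key Words and Phrases: Functional unit binding, hardness of approximation, high-level synthesis, multiple voltage, switching activity

## 1. INTRODUCTION

The dynamic energy of a circuit is proportional to $S\cdot C\cdot V_{dd}^2$, where $S$ is the switching activity and $C$ the capacitance. High-level synthesis has a direct handle on two of these factors. Binding decides which operations follow one another on a functional unit (FU), and so determines $S$. Voltage assignment lowers $V_{dd}$ for operations that have time to spare. The two tasks interact, because a slow operation keeps its FU longer.

In Chang and Pedram [1995, 1996], binding for low activity under one voltage was formulated as network flow. In Chang and Pedram [1997], voltages were chosen under an input-dependent energy model, with binding done afterwards. Chen et al. [2006a] solved the two tasks together for FUs whose voltage can change at run time. For two voltages, their polynomial-time algorithm maximizes the number of low-Vdd operations and, subject to that, minimizes total activity. Chen et al. [2006b] treated the same objective with one voltage per FU, using equal-flow constraints and integer programming. In these last two works, an operation earns the same reward for running at low voltage whether it toggles every bit or none. We know of no complexity result or approximation guarantee for the energy itself.

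In this article, we keep the architecture and constraints of Chen et al. [2006a] and minimize the product. An operation's activity is set by its predecessor on the FU, whereas its freedom to run slowly is set by its successor. Its energy therefore depends on three consecutive operations. Let $\rho$ be the ratio of the largest to the smallest squared voltage. For every fixed library with at least two levels, we prove the following.

1. Deciding whether multiple voltages can beat the single-Vdd optimum is NP-complete, even for Hamming-distance activities. Under the Exponential Time Hypothesis (ETH), exhaustive dynamic programming is optimal up to a logarithmic factor in the exponent (Theorem 1).
2. For arbitrary activity tables, the single-Vdd optimum is a $\rho$-approximation, and every smaller constant is NP-hard (Theorem 2). For 1.3v and 0.8v, it is NP-hard to distinguish a possible saving of 62% from one below 1%.
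3. If all activities lie within a factor $\kappa$, ratio $(1+\kappa\rho)/(\kappa+\rho)$ is achievable. Unless P = NP, its excess over 1 is optimal up to a factor $O(\min\{\kappa,\rho\})$, even for Hamming activities (Theorems 3 and 4).
4. If a slow operation starts earlier instead of finishing later, the exact optimum is computable in cubic time (Theorem 5).

The closest hardness results concern costs on pairs of edges. The bilinear assignment problem has no constant-factor approximation, even with a diagonal cost matrix [Ćustić et al. 2017]. The quadratic cycle cover problem is also NP-hard [de Meijer and Sotirov 2020]. Those reductions choose the cost of each pair freely. Here that cost must be an activity times one of a few fixed numbers, selected by a time gap, and a constant-factor approximation does exist. Theorem 2 starts from Label Cover, which was used for quadratic assignment in Makarychev et al. [2014].

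Sections 2 and 3 give the architecture and energy models. Section 4 proves the main hardness results, Section 5 treats the two more tractable settings, and Section 6 concludes.

## 2. ARCHITECTURE MODEL

We follow Chen et al. [2006a] and consider one operation type at a time. There are $n$ operations and $k\le n$ identical FUs. Each FU selects one of $m\ge2$ supply levels for each operation it executes. An idle FU retains its last operands.

Operation $v$ has a fixed start time $\mathrm{st}(v)$ and a deadline, which comes from its consumers or from the latency bound. Any deadline can be imposed by scheduling a consumer of another type at that step. Lowering the voltage postpones the finish time.

## 3. ENERGY MODEL AND ANALYSIS

### 3.1 Resource Characterization

Level $j$ has an integer delay $d_j$ and an energy weight $\gamma_j$, proportional to its squared voltage and scaled to an integer. After discarding dominated levels,
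$$0<a=d_1<\dots<d_m=b,\qquad h=\gamma_1>\dots>\gamma_m=\ell\ge1,\qquad \rho=h/\ell .$$
We regard this *library* as fixed. For 1.3v and 0.8v, we have $\rho\approx2.64$. The delays $(a,b)$ in Chen et al. [2006a] are then $(1,2)$ for adders and $(3,5)$ for multipliers.

### 3.2 Switching Activity

A table gives the activity $s(v',v)\ge0$ incurred when $v$ directly follows $v'$ on an FU. An *initial activity* $s(\bot,v)\ge0$ applies when $v$ is first on its FU. The flow network of Chen et al. [2006a] takes initial activities to be zero. Scaling the table changes none of our statements.

An instance is *Hamming* if each operation has a bit string and $s(v',v)$ is proportional to the Hamming distance between the strings of $v'$ and $v$. Every such table arises from the simulation formula of Chen et al. [2006a, Eq. (5)]. To see this, let each operation add 0 to its own primary input, or multiply that input by 1. Then cut its string into 24-bit input samples.

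We specify strings as sets of coordinates. If all sets have size $Z$, then $Z$ minus the size of an intersection is half the Hamming distance, and we use this number as the activity.

### 3.3 Overall Energy

If $v$ runs at level $j(v)$ and follows $\mathrm{pred}(v)$, which may be $\bot$, the total energy is
$$E=\sum_v \gamma_{j(v)}\; s(\mathrm{pred}(v),v). \tag{1}$$
We leave out leakage, level conversion, and switching between successive executions of the graph.

Maximizing the number of low-Vdd operations can be arbitrarily bad for (1). Take two levels, two FUs, and zero initial activities. Let $v_1,v_1'$ start at time 0, let $v_2$ start at $a$, and let $v_2'$ start at $b$. Only $v_1$ has enough slack to run slowly. Let the activity be $\varepsilon$ between two primed or two unprimed operations, and 1 otherwise. Keeping the two streams apart costs $2h\varepsilon$. Slowing $v_1$ forces $v_2$ to follow $v_1'$, and then $v_2'$ must follow an unprimed operation. This costs $2h$.

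## 4. MINIMUM-ENERGY VOLTAGE ASSIGNMENT WITH FUNCTIONAL UNIT BINDING

### 4.1 Problem Formulation

We call the following problem **minEVF**.

*Inputs.* Operations with start times and deadlines, an activity table, and a number $k$ of FUs. The schedule is feasible when all operations run at level 1.

*Objective.* Choose a level and an FU for every operation so that deadlines are met, operations on one FU do not overlap, and (1) is minimized.

Let $\mathrm{OPT}$ be the minimum energy, and let $\mathrm{OPT}_1$ be the minimum when only level 1 is allowed.

### 4.2 Definitions and Problem Reduction

We say $v'$ *can precede* $v$ if $\mathrm{st}(v')+a\le\mathrm{st}(v)$. A *binding* partitions the operations into at most $k$ chains of this relation. Each chain is preceded by $\bot$ and followed by an end marker $\top$. The first lemma is the standard flow formulation [Chang and Pedram 1995; Chen et al. 2006a], written as a matching.

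**LEMMA 1.** *If the cost of a binding is a sum of given costs over its consecutive pairs, a cheapest binding can be found in $O(n^3)$ arithmetic operations.*

**PROOF.** Put the operations and $k$ copies of $\bot$ on the left, and the operations and $k$ copies of $\top$ on the right. Join all pairs that may be consecutive, giving $(\bot,\top)$ cost zero. Time increases along every edge between operations, so perfect matchings describe exactly the bindings. Apply the Hungarian method. □

**LEMMA 2.** *$\mathrm{OPT}_1$ is computable in cubic time, and $\mathrm{OPT}_1\le\rho\cdot\mathrm{OPT}$. The value $\mathrm{OPT}$ is computable in time $m^k n^{k+O(1)}$.*

**PROOF.** The first claim follows from Lemma 1. Raising every operation of an optimal solution to level 1 preserves feasibility and multiplies the energy by at most $\rho$.

For the last claim, process the operations in order of start time. The feasibility and cost of all later choices depend only on the last operation on each FU and its level. This gives a dynamic program with at most $(mn+1)^k$ states per step. □

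We show that both simple algorithms in Lemma 2 are essentially best possible.

A *binary constraint satisfaction problem* (CSP) has variables over an alphabet $\Sigma$ and $Q$ constraints. A constraint $e=(u,w)$ lists its allowed pairs $R_e\subseteq\Sigma^2$. The CSP is *bipartite* if its variables split into sets $U,W$ with $u\in U$ and $w\in W$ in every constraint. Let $\deg(z)$ count the constraints on variable $z$. We use two published results.

*Fact A* [Marx 2010; Karthik et al. 2024]. Under ETH, satisfiability of binary CSPs cannot be decided in time $F(Q)\,|\Sigma|^{o(Q/\log Q)}$ for any computable $F$.

*Fact B* [Arora et al. 1998; Raz 1998]. Consider bipartite CSPs in which every $R_e$ is the graph of a function from the label of $u$ to the label of $w$. For every $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most $\delta Q$ constraints can be satisfied.

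### 4.3 Encoding a CSP in a Schedule

Take a bipartite CSP with $N$ variables and all $R_e$ nonempty. We build an instance with $k=N+3$ FUs and one block of operations for each allowed pair. In each block, the label of $u$ controls whether an operation $g$ toggles any bits. The label of $w$ controls whether $g$ has time to run slowly.

*Operations.* Number the triples $(e,r,r')$ with $(r,r')\in R_e$ from 1 to $M$, and call them *blocks*. Let $P=3a+b$. Block $i$ has ten operations, which start at the following offsets from time $(i-1)P$.

| Offset | $0$ | $a$ | $2a$ | $3a$ | $2a+b$ |
|---|---|---|---|---|---|
| Operations | $p_i,\ q_i,\ c_i$ | $f_i,\ x_i^{out}$ | $g_i,\ x_i^{in},\ c_i'$ | $y_i^{in}$ | $y_i^{out}$ |

For each variable $z$, add $\alpha_z$ at time 0 and $\omega_z$ at time $MP$. Also add $p_{M+1},q_{M+1},c_{M+1}$ at time $MP$. The deadline of $g_i$ permits every level. All other deadlines permit level 1 only.

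Exactly $k$ *opening* operations start at time 0, and exactly $k$ *closing* operations start at time $MP$. Hence every FU begins with an opening operation and ends with a closing one.

*Sites and links.* The sets $K_i=\{p_i,q_i,f_i,g_i\}$ for $i\le M$ and $K_{M+1}=\{p_{M+1},q_{M+1}\}$ are *sites*. Every other operation is a site by itself. For each $i\le M$, there are directed *links*

- from $K_i$ to each of $x_i^{out},x_i^{in},y_i^{in},y_i^{out}$;
- from $x_i^{in}$ and from $y_i^{in}$ to $K_{i+1}$;
- $c_i\to x_i^{out}\to c_i'$ and $c_i\to c_i'$;
- $c_i'\to y_i^{out}\to c_{i+1}$ and $c_i'\to c_{i+1}$.

The remaining links form *tracks*. Block $(e,r,r')$ with $e=(u,w)$ *belongs* to $(u,r)$ and to $(w,r')$. Suppose blocks $i_1<\dots<i_t$ belong to $(u,r)$, where $u\in U$ and $t\ge1$. Then track $(u,r)$ consists of the links
$$\alpha_u\to x_{i_1}^{in},\quad x_{i_1}^{out}\to x_{i_2}^{in},\quad\dots,\quad x_{i_t}^{out}\to\omega_u .$$
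Tracks for $w\in W$ are defined in the same way, with $y$ in place of $x$. Every variable $z$ also has a track $(z,0)$, where $0\notin\Sigma$. It consists of the single link $\alpha_z\to\omega_z$.

A *labeling* $\lambda$ selects one track $(z,\lambda(z))$ for each variable $z$. Let $\mathrm{sat}(\lambda)$ be the number of constraints it satisfies, where label 0 satisfies none. Let
$$\mathrm{vol}(\lambda)=\sum_{z:\lambda(z)\ne0}\deg(z).$$

*Activities.* Fix integers $\mu\ge1$ and $\beta,D\ge0$. For $z\in U$, let $\nu(z,r)$ be the number of blocks belonging to $(z,r)$, so that $\nu(z,0)=0$. For $z\in W$, let $\nu(z,r)=0$. Put $\nu_z=\max_r\nu(z,r)$. The first link of track $(z,r)$ carries the *toll*
$$\tau(z,r)=\mu\,(\nu_z-\nu(z,r))+\beta\deg(z)\,[r\ne0], \tag{2}$$
and all other links have toll zero. Put
$$T=h\mu\sum_z\nu_z,\qquad \Delta=T+\max_{z,r}\tau(z,r).$$

A table is *admissible* if its initial activities are zero and the following hold whenever $v'$ can precede $v$.

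- **(A1)** Within $K_i$, we have $s(p_i,g_i)=s(q_i,f_i)=0$. All other pairs have activity $\mu$.
- **(A2)** If $v\in\{f_i,g_i\}$ and $v'\notin K_i$, then $s(v',v)\ge\Delta$.
- **(A3)** For every other $v$, if there is a link from the site of $v'$ to the site of $v$, then $s(v',v)$ is $D$ plus its toll. Otherwise, $s(v',v)=D+\Delta$.

The cases do not conflict, because an operation covered by (A3) cannot be preceded by an operation of its own site.

**LEMMA 3.** *Let $J$ be the number of sites. For $D=(J-1)\Delta+\mu$, there is an admissible Hamming table whose strings have length polynomial in $n$ and $\Delta$.*

**PROOF.** For each link with toll $\tau$, create $\Delta-\tau$ coordinates shared by its two sites. Pad each site with private coordinates until it has $J\Delta$. Each operation receives the coordinates of its site and $\mu$ more. These last coordinates are private, except that $p_i$ shares its $\mu$ with $g_i$, and $q_i$ shares its $\mu$ with $f_i$.

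All sets have size $J\Delta+\mu$, and (A1) holds. Operations in different sites have activity $D+\tau$ if a link of toll $\tau$ joins the sites in either direction, and $D+\Delta$ otherwise. Since $D\ge\Delta$, (A2) holds. Apart from $f_i$ and $g_i$, every operation at the tail of a link starts before every operation at its head. So no pair covered by (A3) traverses a link backward, and (A3) holds. □

Call a solution *regular* if each $f_i$ and $g_i$ has its predecessor in $K_i$, and every other non-opening operation is entered along a link.

**LEMMA 4.** *In a regular solution, the track links in use are exactly those of the tracks selected by some labeling. Moreover, $x_i^{out}$ is entered from $K_i$ if and only if the $U$-track of block $i$ is selected. The same holds for $y_i^{out}$ and the $W$-track.*

**PROOF.** Let $X_i^{in}$ indicate that $x_i^{in}$ is entered by a track link. Let $X_i^{out}$ indicate that $x_i^{out}$ is left by one. Define $Y_i^{in}$ and $Y_i^{out}$ likewise. Then $x_i^{in}$ is entered from $K_i$ exactly when $X_i^{in}=0$.

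The successor of $c_i$ is $x_i^{out}$ or $c_i'$, and the predecessor of $c_i'$ is $c_i$ or $x_i^{out}$. So there are two cases. Either $c_i,x_i^{out},c_i'$ are consecutive, or $c_i'$ follows $c_i$. In the second case, $x_i^{out}$ is entered from $K_i$ and left by its track link. Thus $x_i^{out}$ is entered from $K_i$ exactly when $X_i^{out}=1$. Both observations also hold for $y$.

The four operations of $K_i$ have four successors, two of which are $f_i$ and $g_i$. The other two lie outside $K_i$, so
$$X_i^{out}+(1-X_i^{in})+Y_i^{out}+(1-Y_i^{in})=2. \tag{3}$$
The successor of $g_i$ starts at offset at least $3a$, so it is $y_i^{in}$ or $y_i^{out}$. Hence the first two terms of (3) sum to at most 1. That is, $X_i^{out}\le X_i^{in}$.

Now count the $U$-track links in use, once by their tails and once by their heads:
$$|U|+\sum_i X_i^{out}=|U|+\sum_i X_i^{in}.$$
It follows that $X_i^{out}=X_i^{in}$ for every $i$. Equation (3) then gives $Y_i^{out}=Y_i^{in}$. Therefore each track is used entirely or not at all. Since $\alpha_z$ has one successor, exactly one track of $z$ is used. □

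**LEMMA 5.** *Let $n'$ be the number of non-opening operations other than the $f_i$ and $g_i$. For every admissible table, $\mathrm{OPT}_1=hDn'+T$ and*
$$\mathrm{OPT}=\mathrm{OPT}_1-\max_\lambda\big[(h-\ell)\mu\,\mathrm{sat}(\lambda)-h\beta\,\mathrm{vol}(\lambda)\big]. \tag{4}$$

**PROOF.** Each of these $n'$ operations runs at level 1 with activity at least $D$. By (A2) and (A3), a solution that is not regular pays at least $\ell\Delta\ge T$ more. Its energy is therefore at least $hDn'+T$.

Next consider a regular solution with labeling $\lambda$, and a block $i$ whose $U$-track is selected. By Lemma 4, $x_i^{out}$ is entered from $K_i$, so it follows $p_i$ or $q_i$. The other of these two must precede $f_i$. Hence $g_i$ follows $f_i$ and has activity $\mu$.

If the $W$-track of this block is not selected, then $y_i^{out}$ is not entered from $K_i$. In that case $g_i$ is followed by $y_i^{in}$, which forces $g_i$ to level 1.

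There are $\sum_z\nu(z,\lambda(z))$ blocks whose $U$-track is selected. Exactly $\mathrm{sat}(\lambda)$ of them also have their $W$-track selected. Using (2), we obtain
$$\begin{aligned}E&\ge hDn'+h\sum_z\big[\tau(z,\lambda(z))+\mu\,\nu(z,\lambda(z))\big]-(h-\ell)\mu\,\mathrm{sat}(\lambda)\\&=hDn'+T+h\beta\,\mathrm{vol}(\lambda)-(h-\ell)\mu\,\mathrm{sat}(\lambda).\end{aligned} \tag{5}$$
If only level 1 is allowed, the same bound holds without the last term.

Conversely, every labeling attains (5). Use the links of its tracks, let $p_{i+1}$ follow $x_i^{in}$, and let $q_{i+1}$ follow $y_i^{in}$. Complete block $i$ as follows.

| Track of block $i$ | Selected | Not selected |
|---|---|---|
| $U$-track | $p_i\to x_i^{out}$; $\ q_i\to f_i\to g_i$; $\ c_i\to c_i'$ | $p_i\to g_i$; $\ q_i\to f_i\to x_i^{in}$; $\ c_i\to x_i^{out}\to c_i'$ |
| $W$-track | $g_i\to y_i^{out}$; $\ c_i'\to c_{i+1}$; $\ g_i$ at level $m$ | $g_i\to y_i^{in}$; $\ c_i'\to y_i^{out}\to c_{i+1}$; $\ g_i$ at level 1 |

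Every non-opening operation has one predecessor, and every non-closing operation has one successor. The offsets show that each operation finishes by the start of its successor. This is a feasible solution on $k$ FUs, and it meets (5) with equality.

The all-zero labeling uses only level 1 and costs $hDn'+T$. Both claims follow. □

### 4.4 Main Theorems

In the instances above, $k$ is the minimum number of FUs that the schedule needs, as in Chen et al. [2006a].

**THEOREM 1.** *Fix any library with $m\ge2$. Deciding whether $\mathrm{OPT}<\mathrm{OPT}_1$ is NP-complete, even for Hamming instances. Under ETH, this cannot be decided for Hamming instances $I$ in time $F(k)\,|I|^{o(k/\log k)}$ for any computable $F$.*

**PROOF.** Membership in NP follows because $\mathrm{OPT}_1$ is computable in polynomial time. For hardness, take a binary CSP. Its satisfiability is NP-hard, since it includes graph coloring.

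Discard unused variables, and add constraints allowing all pairs until the constraint graph is connected. Then subdivide each constraint by a new variable that is required to equal one of its ends. The resulting CSP is connected and bipartite. Its number $Q$ of constraints has grown by only a constant factor, and $N\le Q+1$. We may assume that no $R_e$ is empty.

Apply Lemmas 3 and 5 with $\mu=4Qh$ and $\beta=(2Q-1)(h-\ell)$. The bracket in (4) becomes $h(h-\ell)\,G(\lambda)$, where
$$G(\lambda)=4Q\,\mathrm{sat}(\lambda)-(2Q-1)\,\mathrm{vol}(\lambda).$$
A satisfying assignment is a labeling with $G=2Q>0$.

Conversely, every labeling has $\mathrm{vol}\ge2\,\mathrm{sat}$. Equality holds exactly when every constraint on a variable with nonzero label is satisfied. If the inequality is strict, then $\mathrm{sat}\le Q-1$, and
$$G\le4Q\,\mathrm{sat}-(2Q-1)(2\,\mathrm{sat}+1)=2\,\mathrm{sat}-2Q+1<0.$$
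So $G>0$ requires equality and at least one nonzero label. By connectivity, all labels are then nonzero and all constraints are satisfied.

Thus $\mathrm{OPT}<\mathrm{OPT}_1$ if and only if the CSP is satisfiable. The instance has size polynomial in $Q$ and $|\Sigma|$, and $k\le Q+4$. Fact A gives the second claim. □

In particular, unless P = NP, no polynomial-time algorithm can guarantee a positive fraction of the saving $\mathrm{OPT}_1-\mathrm{OPT}$. This holds even if the fraction may shrink with the input size.

The savings in Theorem 1 are small compared with the total energy. With arbitrary tables, they can be as large as the library allows.

**THEOREM 2.** *Fix any library with $m\ge2$ and any $\varepsilon>0$. For arbitrary activity tables, it is NP-hard to distinguish $\mathrm{OPT}=\mathrm{OPT}_1/\rho$ from $\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}_1$. Hence, unless P = NP, the best approximation ratio achievable for minEVF in polynomial time is exactly $\rho$.*

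**PROOF.** Take a CSP from Fact B with $\delta=\varepsilon$. Use $\mu=1$ and $\beta=D=0$, with equality in (A2). Every label of $u\in U$ has exactly $\deg(u)$ blocks, so Lemma 5 gives $\mathrm{OPT}_1=T=hQ$.

If the CSP is satisfiable, (4) gives $\mathrm{OPT}=\ell Q$. If at most $\varepsilon Q$ constraints can be satisfied, it gives $\mathrm{OPT}\ge(1-\varepsilon)hQ$. Since $\varepsilon$ is arbitrary, every constant ratio below $\rho$ is NP-hard. Lemma 2 achieves ratio $\rho$. □

## 5. BOUNDED ACTIVITIES AND FIXED FINISH TIMES

### 5.1 Activities of Bounded Spread

An instance has *spread* at most $\kappa$ if all activities, including the initial ones, are positive and lie within a factor $\kappa$ of one another. We then replace the product by an affine bound, in the manner of McCormick [1976].

**THEOREM 3.** *For spread at most $\kappa$, a solution of energy at most $R\cdot\mathrm{OPT}$ can be found in cubic time, where*
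$$R=\frac{1+\kappa\rho}{\kappa+\rho}.$$

**PROOF.** We may assume $\kappa>1$, since for $\kappa=1$ the energy is already affine in the weights. Scale activities into $[1,\kappa]$ and weights into $[1,\rho]$. Define
$$\varphi(s,\gamma)=1+\frac{R\kappa-1}{\kappa-1}(s-1)+\frac{R\rho-1}{\rho-1}(\gamma-1)=A_0+A_1s+A_2\gamma .$$
At the corners $(1,1),(\kappa,1),(1,\rho),(\kappa,\rho)$, its values are $1,R\kappa,R\rho,\kappa\rho$. Since $R\ge1$, the inequalities
$$s\gamma\le\varphi(s,\gamma)\le R\,s\gamma \tag{6}$$
hold at all four corners. Each side is affine in each variable separately, so (6) holds on the whole rectangle.

We minimize the sum of $\varphi$ over all operations exactly. Because $A_2>0$, each operation $v'$ should take the slowest level permitted by its deadline and by its successor $v$. Call this level $j(v',v)$. Give the pair $(v',v)$ the cost
$$A_1s(v',v)+A_2\gamma_{j(v',v)},$$
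omitting the first term if $v=\top$ and the second if $v'=\bot$. Lemma 1 finds the best binding. By (6), its energy is at most $R\cdot\mathrm{OPT}$. □

For example, $\kappa=1.5$ and $\rho=2.64$ give $R<1.2$. In general,
$$R-1=\frac{(\kappa-1)(\rho-1)}{\kappa+\rho}\le\min\{\kappa,\rho\}\,(1-1/\kappa)(1-1/\rho).$$
The next theorem therefore shows that $R-1$ is optimal up to a factor $O(\min\{\kappa,\rho\})$.

**THEOREM 4.** *There is an absolute constant $c>0$ with the following property. For every fixed library with $m\ge2$ and every $\kappa>1$, approximating minEVF within $1+c(1-1/\kappa)(1-1/\rho)$ is NP-hard on Hamming instances of spread at most $\kappa$.*

**PROOF.** Maximum cut in cubic graphs is NP-hard to approximate within some constant factor [Alimonti and Kann 2000]. Take a cubic graph with $N$ vertices. Let $t^*$ be the minimum number of uncut edges over all bipartitions, and put $k=6N$.

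*Construction.* For each edge and each sign $+$ or $-$, create a *clause* of four operations. Two are opening operations at time 0. The other two are *literals* of that sign at time $a$, one for each endpoint. Declare one of the opening operations *adjacent* to both literals.

Each vertex now owns three positive and three negative literals. Give it three *early* terminals at time $2a$ and three *late* terminals at time $a+b$. Arrange these twelve operations in a cycle that repeats the pattern
$$\text{positive literal, late terminal, negative literal, early terminal.}$$
Declare neighbors on the cycle adjacent. The cycle has two perfect matchings. In each, the literals of one sign get the late terminals and those of the other sign get the early ones.

Literals may use any level, and all other operations must use level 1. Let $\sigma=\max\{2,\lceil1/(\kappa-1)\rceil\}$. Adjacent pairs have activity $\sigma$. All other activities, including initial ones, are $\sigma+1$. The spread is at most $\kappa$, and $\sigma+1\le3/(1-1/\kappa)$.

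No operation has more than three neighbors. So the table is Hamming: use sets of size $\sigma+1$, with one shared coordinate for each adjacent pair.

*Lower bound.* In any solution, each FU executes one opening operation and then one literal. Call a vertex *bad* if one of its terminals has a non-adjacent predecessor, and let $B$ be the number of bad vertices. Every other vertex uses one of its two matchings, which we read as its side of a cut. Let $t$ count the uncut edges between such vertices. The energy is bounded as follows.

- Opening operations cost $6Nh(\sigma+1)$.
- Terminals cost at least $6Nh\sigma+hB$.
- The $3N$ literals that precede early terminals run at level 1. So the first $\sigma$ units of activity on all literals cost at least $3N\sigma(h+\ell)$.
- In each of the $3N$ clauses, some literal has one further unit of activity. This unit costs at least $\ell$, and it costs $h$ if both literals precede early terminals. The latter happens in one clause of each of the $t$ uncut edges.

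Thus $E\ge E_*+(h-\ell)(t+B)$, where
$$E_*=6Nh(2\sigma+1)+3N\sigma(h+\ell)+3N\ell.$$
Place the bad vertices one at a time, each on the side that leaves at most one new edge uncut. This gives a cut with at most $t+B\le(E-E_*)/(h-\ell)$ uncut edges.

*Upper bound.* Given an optimal cut, use the corresponding matchings, and run every literal with a late terminal at level $m$. In each clause, let the non-adjacent opening operation precede a slow literal whenever there is one. The energy is $E_*+(h-\ell)t^*$, so this value is $\mathrm{OPT}$.

Finally, $\mathrm{OPT}\le18Nh(\sigma+1)$. An approximation with the stated ratio therefore yields a cut with at most $t^*+54cN$ uncut edges. The maximum cut has at least $3N/4$ edges, so we obtain at least a fraction $1-72c$ of it. This is NP-hard for sufficiently small $c$. □

### 5.2 Extending Operations Backward

Suppose now that each operation has a fixed finish time $\mathrm{fin}(v)$ and a release time $\mathrm{rel}(v)$. At level $j$, it occupies the interval $[\mathrm{fin}(v)-d_j,\mathrm{fin}(v))$, which must not begin before its release. The energy is still (1), and we again assume feasibility at level 1.

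For the objective of Chen et al. [2006a] with a symmetric table, this is just the original problem with time reversed. For energy it is a different problem.

**THEOREM 5.** *With fixed finish times, a minimum-energy voltage assignment and binding can be found in cubic time, for any activity table and any fixed library.*

**PROOF.** Operation $v$ may follow $v'$ at level $j$ exactly when
$$\mathrm{fin}(v)-d_j\ge\max\{\mathrm{rel}(v),\mathrm{fin}(v')\},$$
where $\mathrm{fin}(\bot)=-\infty$. The choice of $j$ affects no other operation, so the largest feasible $j$ is best. The energy $\gamma_j\,s(v',v)$ now depends only on the pair $(v',v)$, and Lemma 1 applies. □

Theorem 5 also gives a post-processing step for any solution of minEVF, provided start times may be moved. Freeze the finish times of that solution, and release each operation when its last producer finishes. The given solution remains feasible, so Theorem 5 returns one of no greater energy. The result respects all data dependencies and the latency bound, and it is optimal among solutions with those finish times.

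## 6. CONCLUSIONS AND FUTURE WORK

We studied simultaneous module and multivoltage assignment with dynamic energy as the objective. With fixed start times, even detecting a possible saving is NP-complete for Hamming activities. For arbitrary tables, no polynomial-time algorithm has a better worst-case ratio than using a single voltage, unless P = NP. With fixed finish times, both activity and voltage are determined by an operation's predecessor, and one matching computation is exact.

The sharp threshold $\rho$ is proved for arbitrary tables only. For Hamming tables, the constant-factor hardness we obtain is that of Theorem 4, and the exact threshold remains open. Our results are worst-case statements, and we have not run experiments. Measuring the benefit of backward extension on benchmarks, together with its effect on register lifetimes, is left for future work.
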